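# How Unstable Is the Outcome of a Stable Lottery?

Claude

*Autonomous unpublished manuscript*

## Abstract

A stable lottery over committees of size $K$ guarantees that every fixed deviation has too little support in expectation. It makes no explicit promise about a deviation chosen after the committee is announced. We ask how well a lottery can do on both counts in the Ranking setting, where a voter judges a committee by her favorite member. Stable lotteries always exist in this setting, and so do committees that are stable up to a constant factor. We show that these two guarantees cannot be combined. The best factor that an exactly stable lottery can guarantee for its outcomes, in the worst case over elections, is
$$\exp\Big((1+o(1))\sqrt{\ln K\,\ln\ln K}\Big)\qquad\text{as }K\to\infty .$$
A lottery meeting this bound can be computed in expected polynomial time. Conversely, in some elections with $K^{O(K)}$ candidates, every stable lottery draws a committee this unstable with probability $1-o(1)$. For $\epsilon$-approximately stable lotteries, the same asymptotic formula holds with $\min\{K,1/\epsilon\}$ in place of $K$.

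## 1 Introduction

Suppose $n$ voters elect a committee of size $K$. Proportionality suggests that any $n/K$ of them are entitled to a seat, so no candidate should be preferred to the whole committee by that many voters. A committee with this property is called *stable*. Cyclic preferences can make every committee unstable. Cheng, Jiang, Munagala and Wang [10] showed that randomization removes the obstacle: there is always a *stable lottery*, under which the expected support of every challenger is below $n/K$.

Their definition fixes the challenger before the draw. A committee, however, may be drawn once and then serve for years, and its opponents will choose their challenger after seeing it. Against such opponents one would prefer a committee that is stable up to a constant factor, and these always exist as well [12, 8, 14]. It is natural to hope for a stable lottery that draws only such committees.

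We show that this hope is false, and determine how much must be given up. The unavoidable factor grows faster than every power of $\ln K$ and more slowly than every positive power of $K$.

### 1.1 The Ranking Model

An election has a set $\mathcal N$ of $n$ voters, a set $\mathcal C$ of $m$ candidates, and a committee size $K\le m$. Each voter $v$ ranks the candidates, with ties allowed. She compares two sets of candidates by comparing her favorite members of each. We write $c\succ_v S$ if she strictly prefers $c$ to every member of $S$; this is vacuously true for $S=\varnothing$. The *capture count* of $c$ over $S$ is
$$V(S,c)=|\{v\in\mathcal N: c\succ_v S\}| .$$
Unless stated otherwise, a committee has exactly $K$ members, and a lottery is a distribution over committees.

### 1.2 Stability Before and After the Draw

**Definition 1 (Instability).** For a committee $S$ and a lottery $\Delta$, let
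$$\sigma(S)=\frac Kn\max_{c\in\mathcal C}V(S,c),\qquad \sigma(\Delta)=\frac Kn\max_{c\in\mathcal C}\ \mathbf E_{S\sim\Delta}[V(S,c)] .$$
A committee or lottery is *stable* if $\sigma<1$, and *$\epsilon$-approximately stable* if $\sigma\le1+\epsilon$.

The definitions in [10] also allow deviations to larger sets, which need proportionally larger support. As observed there, this changes nothing in the Ranking setting, since a voter who prefers a set to $S$ prefers one of its members to $S$.

We call $\sigma(\Delta)$ the *ex ante* factor of $\Delta$. The largest $\sigma(S)$ over committees $S$ in its support is its *ex post* factor.

### 1.3 Our Results

Let
$$\Lambda(z)=\exp\big(\sqrt{\ln z\,\ln\ln z}\big).$$

**Theorem 1 (Main).** *There are absolute constants $z_0$ and $c_0$ with the following property. Let $K$ be a committee size, let $\epsilon\ge0$, and put $z=\min\{K,1/\epsilon\}$, where $1/0=\infty$. If $z\ge z_0$, then in the Ranking setting:*

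1. *Every election has a lottery $\Delta$ with $\sigma(\Delta)<1+\epsilon$ such that every committee $S$ in its support satisfies*
$$\sigma(S)\le\Lambda(z)\,e^{c_0\sqrt{\ln z}} .$$
*Such a lottery can be computed in expected time $\mathrm{poly}(n,m)$.*

2. *There is an election with strict rankings, $K^7$ voters and $K^{O(K)}$ candidates in which every lottery $\Delta$ with $\sigma(\Delta)\le1+\epsilon$ satisfies*
$$\Pr_{S\sim\Delta}\Big[\sigma(S)\ge\Lambda(z)\,e^{-c_0\sqrt{\ln z}}\Big]\ge1-\frac{8}{\ln z}.$$

For $\epsilon=0$, the theorem says that the optimal ex post factor of a stable lottery is $\Lambda(K)^{1+o(1)}$. The lower bound applies to almost all draws, so the answer is the same if we only ask for $\sigma(S)$ to be small in expectation, or with probability $1/2$. It also shows that any constant ex post factor forces the worst-case ex ante factor to stay bounded away from $1$ as $K$ grows.

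**Techniques.** As in [10], we consider a zero-sum game in which a defender must answer a distribution over challengers. Drawing $K$ independent samples from that distribution is a good answer, but it leaves only one seat to spare. Seats spent on repairing the sample must therefore pay for themselves. A candidate who blocks the sample need not do so, since her supporters may like her only slightly more than their current favorites.

Our remedy is to also seat the candidates who block a *second, correlated* sample. Resampling a small fraction of the seats sometimes removes a voter's favorite, and a slight improvement on that favorite then becomes a substantial one. The resulting gain pays for all the repairs.

This fails for a voter whose best few sampled candidates are almost tied. Roughly, if the gaps between her best $j$ candidates are at most $j^{-(j-1)},\dots,j^{-2},j^{-1}$, then the gain is only about $j^{-j}$. Such a configuration has probability about $j^{-j^2/2}$. Setting this probability to $1/z$ gives $j^j=\Lambda(z)^{1+o(1)}$. Our lower bound uses challengers who appeal to exactly these voters.

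**Roadmap.** Section 2 proves the first part of Theorem 1, and Section 3 proves the second. Section 4 lists open questions.

### 1.4 Related Work

**Approximately Stable Committees.** Stability against single challengers was introduced as *local stability* by Aziz et al. [3]. Jiang, Munagala and Wang [12] rounded stable lotteries to obtain committees with $\sigma(S)\le16$, and showed that no constant below $2$ is possible. The upper bound was improved to $9.83$ by Charikar et al. [8], and to $4.911$ using the method of Song, Nguyen and Lin [14]; see the exposition [9]. These results do not provide an exactly stable lottery.

Two bounds for our question follow from this line of work. First, reserving about $\epsilon K/2$ seats for an approximately stable committee, and filling the rest by a stable lottery, gives ex ante factor $1+\epsilon$ and ex post factor $O(1/\epsilon)$. Second, the proof of [12, Lemma 1] shows that every stable lottery has $\mathbf E[\sigma(S)]\le1/\beta+\beta K$ for all $\beta\in(0,1)$, which gives $2\sqrt K$ in expectation. We know of no better earlier bounds, and of no earlier superconstant lower bound. Theorem 1 replaces both polynomial bounds by subpolynomial ones that hold for every draw.

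**Best-of-Both-Worlds Fairness.** Simultaneous ex ante and ex post guarantees for committees were first studied by Aziz et al. [4]. Avramidis, de Berg and Schmidt-Kraepelin [2] give tight trade-offs involving the fractional core under structured additive preferences. In these papers the ex ante requirement concerns expected utilities, whereas stability of a lottery concerns expected capture counts. Song and Nguyen [13] study a randomized core for ordinal preferences, in which each outcome is protected against deviations by a random subset of the voters. Our ex post factor counts all voters.

**Approval Ballots.** The other model considered in [10] is the Approval Set setting. There, Becker, Greger and Peters [5] recently proved that a stable committee always exists, so the two requirements do not conflict. Theorem 1 shows that the two models behave very differently in this respect.

**Sampling from the Attacker.** Answering an attacker with independent samples from her own distribution is a known way to obtain stable lotteries [11, 8]. Our description of samples by uniformly distributed positions follows [8, 9]. Resampling each coordinate with small probability is the standard coupling in the study of noise sensitivity [6]. The new ingredient is its use to pay for the repair of a committee.

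## 2 Stable Lotteries with Good Outcomes

In this section we prove the first part of Theorem 1. Throughout, $z$ is larger than a suitable absolute constant, and all constants hidden by $O(\cdot)$ are absolute.

Let $t$ be the smallest perfect square that is at least $\ln z+2\ln\ln z$, and set
$$\theta=t^{-1/2},\qquad j=1+\Big\lceil2\sqrt{t/\ln t}\Big\rceil,\qquad \gamma=(\theta/2)^j e^{-2\theta(t+1)},\qquad H=\Big\lceil\frac{24t}{\gamma}\Big\rceil,\qquad\delta=\frac1{8z}.$$
Since $t=\ln z+O(\sqrt{\ln z})$, we have $K\ge z\ge3t$ and $j\le t$. Moreover,
$$\ln H=\sqrt{t\ln t}+O(\sqrt t)=\ln\Lambda(z)+O(\sqrt{\ln z}),\qquad (t+4)e^{-t}\le\delta. \tag{1}$$
By the definition of $z$, we have $\frac1{2z}\le\epsilon+\frac1{K+1}$. Hence
$$\frac K{K+1}+4\delta\le1+\epsilon. \tag{2}$$

### 2.1 A Game with a Restricted Defender

Call a committee $W$ *admissible* if $\sigma(W)\le36H$. In our game the defender chooses an admissible committee $W$, the attacker chooses a candidate $c$, and the defender pays $\frac KnV(W,c)$. For a distribution $D$ over candidates, let
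$$r_v(W)=K\Pr_{c\sim D}[c\succ_vW],\qquad f_D(W)=\frac1n\sum_{v\in\mathcal N}r_v(W).$$
Thus $f_D(W)$ is the defender's expected payment against $D$. We will show that
$$\text{for every }D\text{ there is an admissible }W\text{ with }f_D(W)\le\frac K{K+1}+\delta. \tag{3}$$
By the minimax theorem, (3) gives a lottery over admissible committees with $\sigma(\Delta)\le\frac K{K+1}+\delta$. By (1) and (2), this is the lottery promised by Theorem 1.

For repairs we use the following form of the result of [12]. We repeat their short argument to fix the constant and the running time.

**Lemma 1 (Jiang, Munagala and Wang [12]).** *For every set $E$ of voters and every integer $0\le\ell\le m$, there is a set $R$ of at most $\ell$ candidates such that*
$$|\{v\in E:c\succ_vR\}|\le\frac{34|E|}{\ell+1}\qquad\text{for all }c\in\mathcal C .$$
*Such a set can be found in expected polynomial time.*

*Proof.* We use induction on $\ell$. If $\ell\le33$ or $E=\varnothing$, take $R=\varnothing$. Otherwise let $k=\lceil\ell/2\rceil$. By [10, Theorem 1], we can compute in expected polynomial time a lottery $\Delta$ over sets of size $k$ under which every candidate captures at most $2|E|/k$ voters of $E$ in expectation. (The output of their randomized algorithm can be checked exactly, and the algorithm rerun if necessary.)

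Say that $S$ *serves* $v$ if $\Pr_{S'\sim\Delta}[S\succeq_vS']>1/4$. A random $S\sim\Delta$ fails to serve a given voter with probability at most $1/4$. So some $S$ in the support leaves at most $|E|/4$ voters unserved.

If $S$ serves $v$ and $c\succ_vS$, then $c\succ_vS'$ with probability more than $1/4$. Hence $c$ captures at most $8|E|/k\le17|E|/(\ell+1)$ served voters. Add to $S$ the set given by induction for the unserved voters and $\lfloor\ell/2\rfloor$ seats. Since $\lfloor\ell/2\rfloor+1\ge(\ell+1)/2$, each candidate then captures at most $17|E|/(\ell+1)$ of those voters. ∎

### 2.2 Defender's Strategy: Two Correlated Draws

Fix the attacker's distribution $D$.

**Tickets and Positions.** A *ticket* is a pair $(c,\omega)$, where $c\sim D$ and $\omega$ is independent and uniform on $[0,1]$. Its *position* for voter $v$ is
$$K\Big(\Pr_{a\sim D}[a\succ_vc]+\omega\Pr_{a\sim D}[v\text{ is indifferent between }a\text{ and }c]\Big).$$
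For every voter, the position of a random ticket is uniform on $[0,K]$, and lower positions are better. If $W$ contains a candidate whom $v$ likes at least as much as $c$, then $r_v(W)$ is at most the position of $(c,\omega)$.

A *draw* $X$ is a sequence of $K$ independent tickets. Almost surely, their positions are distinct for each voter. Voter $v$ is *represented* by the ticket with the lowest position for her. We denote this position by $y_v(X)$, and call the candidate on that ticket her *representative*. Note that $\mathbf E[y_v(X)]=K/(K+1)$.

**Definition 2 (Sensitive Voters).** Let $Y_1<\dots<Y_K$ be the positions for $v$ of the tickets in a draw. Voter $v$ is *sensitive* in this draw if $Y_1\le t$ and
$$Y_{i+1}-Y_i>\theta^{\,j-i}\quad\text{for some }1\le i<j .$$
We write $I(X)$ for the set of voters who are not sensitive in $X$.

**Marking.** Given a draw $X$, start with all voters unmarked and repeat the following step for as long as possible. Take the first candidate, in a fixed order, whom at least $Hn/K$ unmarked sensitive voters strictly prefer to their representatives. Select this candidate and mark those voters.

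Let $Q(X)$ be the set of selected candidates and $M(X)$ the set of marked voters. Then $M(X)$ is disjoint from $I(X)$, and
$$|Q(X)|\le\frac{K}{Hn}\,|M(X)|. \tag{4}$$

**The Committee.** The defender proceeds as follows.

1. Take a draw $X$. Form $X'$ by replacing each ticket of $X$, independently with probability $\theta$, by a fresh ticket.
2. Set
$$w=\frac{|I(X)|+|M(X)|+|M(X')|}{n},\qquad \ell=\Big\lfloor\frac{wK}{H}\Big\rfloor .$$
3. Among the last $\lceil K/2\rceil$ tickets of $X$, discard the $2\ell$ that represent the fewest voters. Let $O$ be the set of voters whom they represented.
4. Apply Lemma 1 to $E=I(X)\cup M(X)\cup O$ with $\ell$ seats, obtaining a set $R$.
5. Let $W$ consist of the candidates on the remaining tickets of $X$, together with $R$ and $Q(X')$. Pad $W$ arbitrarily to size $K$.

Step 3 is possible because $w\le2$, so that $2\ell\le4K/H\le K/2$. By (4) we have $|Q(X')|\le\ell$, so at most $K$ seats are used before padding. Averaging over the last $\lceil K/2\rceil$ tickets gives
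$$|O|\le\frac{4\ell n}{K}\le\frac{4wn}{H}. \tag{5}$$

Finally, the pairs $(X,X')$ and $(X',X)$ have the same distribution. Indeed, in each coordinate the two tickets are a single shared ticket with probability $1-\theta$, and are independent otherwise.

### 2.3 Proof of the Upper Bound in Theorem 1

We first check that the defender's move is legal.

**Lemma 2.** *The committee $W$ is always admissible.*

*Proof.* Fix a candidate $c$. A voter outside $E$ is sensitive and unmarked in $X$, and her representative belongs to $W$. Since the marking process has stopped, fewer than $Hn/K$ such voters have $c\succ_vW$.

By Lemma 1, by (5), and because $w/(\ell+1)<H/K$, the number of voters in $E$ with $c\succ_vW$ is at most
$$\frac{34}{\ell+1}\Big(wn+\frac{4\ell n}K\Big)\le34(H+4)\frac nK .$$
Thus $\sigma(W)\le35H+136\le36H$. ∎

The next lemma is the reason for using two draws. We write $x^+=\max\{x,0\}$.

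**Lemma 3 (Resampling Lemma).** *For every voter $v$:*

(a) $\Pr[v\in I(X)]\le(t+1)e^{-t}$.

(b) *Whenever $v$ is sensitive in $X'$, we have $\mathbf E\big[(y_v(X)-y_v(X'))^+\mid X'\big]\ge\gamma$.*

*Proof.* (a) We have $\Pr[Y_1>t]=(1-t/K)^K\le e^{-t}$. The joint density of $(Y_1,\dots,Y_j)$ at an increasing sequence $(y_1,\dots,y_j)$ in $[0,K]$ is
$$\frac{K(K-1)\cdots(K-j+1)}{K^j}\Big(1-\frac{y_j}K\Big)^{K-j}\le1 .$$
The region in which $y_1\le t$ and $y_{i+1}-y_i\le\theta^{j-i}$ for all $i<j$ has volume at most $t\,\theta^{j(j-1)/2}$. Since $j(j-1)\ge4t/\ln t$, this is at most $te^{-t}$.

(b) Fix $X'$, and let $Y_1<\dots<Y_K$ be its positions for $v$. By symmetry of the pair, $X$ is obtained from $X'$ by replacing each ticket independently with probability $\theta$.

Let $i<j$ be the smallest index with $Y_{i+1}-Y_i>\theta^{j-i}$, and put $x=Y_i+\theta^{j-i}$. Then $Y_i<x<Y_{i+1}$. By minimality of $i$,
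$$x\le t+\theta^{j-1}+\dots+\theta^{j-i}\le t+1\le K/2 .$$

Consider the event $y_v(X)>x$. Each of the $i$ best tickets of $X'$ must be replaced by one with position above $x$. For each of them, this has probability $\theta(1-x/K)\ge\theta/2$. Every other coordinate ends up above $x$ with probability $1-\theta x/K\ge e^{-2\theta x/K}$. Hence
$$\Pr[y_v(X)>x\mid X']\ge(\theta/2)^ie^{-2\theta(t+1)} .$$
On this event, $y_v(X)-y_v(X')\ge x-Y_1\ge\theta^{j-i}$. The product of the two bounds is at least $\gamma$. ∎

**Lemma 4.** $\mathbf E[f_D(W)]\le\frac K{K+1}+\delta$.

*Proof.* Let $\bar y_v$ be the lowest position for $v$ among the first $\lfloor K/2\rfloor$ tickets of $X$. These tickets are never discarded. We claim that
$$r_v(W)\le y_v(X)-\mathbf 1[v\in M(X')]\,\big(y_v(X)-y_v(X')\big)^++3t\,\mathbf 1[v\in O]+(\bar y_v-3t)^+ . \tag{6}$$

Suppose first that $v\notin O$. Her representative in $X$ is seated, so $r_v(W)\le y_v(X)$. If also $v\in M(X')$, then $Q(X')\subseteq W$ contains a candidate whom she prefers to her representative in $X'$, so $r_v(W)\le y_v(X')$ as well. In either case, $r_v(W)$ is bounded by the first two terms on the right of (6).

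Suppose instead that $v\in O$. Then $r_v(W)\le\bar y_v\le3t+(\bar y_v-3t)^+$, while the first two terms together are nonnegative. This proves (6).

We now average (6) over the voters and take expectations. Let $\mu=\mathbf E|M(X)|/n=\mathbf E|M(X')|/n$.

- The first term contributes $K/(K+1)$.
- The set $M(X')$ is determined by $X'$, and its members are sensitive in $X'$. By Lemma 3(b), the second term contributes at most $-\gamma\mu$.
- By (5), Lemma 3(a) and the choice of $H$, the third term contributes at most
$$\frac{12t}{H}\,\mathbf E[w]\le\frac\gamma2\big(2\mu+(t+1)e^{-t}\big)\le\gamma\mu+(t+1)e^{-t}.$$
- Since $\lfloor K/2\rfloor\ge K/3$, we have $\Pr[\bar y_v>y]\le e^{-y/3}$. The last term contributes at most $\int_{3t}^\infty e^{-y/3}\,dy=3e^{-t}$.

The terms involving $\mu$ cancel, leaving $\frac K{K+1}+(t+4)e^{-t}$. The lemma follows from (1). ∎

Lemmas 2 and 4 prove (3), and with it the existence statement in Theorem 1.

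**Discussion.** The proof never shows that the number of marked voters is small. Voters marked in $X$ make the repair expensive. But equally many voters are marked in $X'$, in expectation, and the candidates in $Q(X')$ recover that expense. The set $Q(X')$ plays no part in Lemma 2.

### 2.4 Computing the Lottery

Given a rational distribution $D$, the five steps of Section 2.2 run in expected polynomial time. The real numbers $\omega$ can be revealed bit by bit. They are used only to compare a position, or the difference between the positions of two tickets in the same draw, with a fixed rational number. There are polynomially many possible comparisons, and each remains undecided after $p$ bits with probability $O(2^{-p})$.

By Lemma 4 and Markov's inequality, the output satisfies
$$f_D(W)\le\frac K{K+1}+2\delta \tag{7}$$
with probability at least $\delta/2$. We can evaluate $f_D(W)$ exactly, so we repeat the procedure until (7) holds. Since $\delta\ge1/(8K)$, this takes $O(K)$ trials in expectation.

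Now run the multiplicative weights method [1] with one expert per candidate. In round $\tau$ it proposes a distribution $D_\tau$. We answer with an admissible $W_\tau$ satisfying (7) for $D_\tau$, and expert $c$ gains $\frac KnV(W_\tau,c)\in[0,K]$. After $T=O(K^2\delta^{-2}\ln m)$ rounds the average regret is at most $\delta$, that is,
$$\max_c\frac1T\sum_{\tau=1}^T\frac KnV(W_\tau,c)\le\frac1T\sum_{\tau=1}^Tf_{D_\tau}(W_\tau)+\delta\le\frac K{K+1}+3\delta .$$
By (2), the uniform lottery on $W_1,\dots,W_T$ has ex ante factor less than $1+\epsilon$. This completes the proof of the first part of Theorem 1.

## 3 Stable Lotteries Can Be Forced to Draw Unstable Committees

We now prove the second part of Theorem 1. Our election has two kinds of candidates. *Base candidates* are ranked uniformly at random, and ex ante stability will require almost all seats to go to them. *Challengers* do little for the ex ante factor, but a committee that contains too few of them is very unstable.

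### 3.1 The Election

Again $z$ is larger than a suitable absolute constant. In this section we redefine the parameters as
$$t=\ln z-(\ln z)^{2/3},\qquad j=\Big\lfloor2\sqrt{t/\ln t}\Big\rfloor,\qquad s=j^2,\qquad\gamma=(j+1)\,j^{-j}.$$
Then $K\ge z\ge2s$. Since $\ln j=\frac12\ln t-\frac12\ln\ln t+O(1)$, we also have
$$\ln j+3\le\tfrac12\ln t,\qquad \ln(1/\gamma)=\sqrt{t\ln t}+O(\sqrt t)=\ln\Lambda(z)+O(\sqrt{\ln z}). \tag{8}$$

**Candidates.** There is a set $B$ of $K^4$ base candidates. For every $K$-element set $A\subseteq B$, there are $K+1$ challengers $(A,1),\dots,(A,K+1)$. In total, $m\le K^{5K}$.

**A Random Voter.** We describe a distribution over strict rankings, from which the electorate will be sampled at the end. Give each $b\in B$ an independent exponential position $\xi_b$ with mean $K$, and rank the base candidates by increasing position. For $S\subseteq B$, let $\xi(S)=\min_{b\in S}\xi_b$, with $\xi(\varnothing)=\infty$.

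**Definition 3 (Bunched Sets).** A $K$-element set $A\subseteq B$ with positions $Y_1<\dots<Y_K$ is *bunched* if
$$Y_1\ge s\qquad\text{and}\qquad Y_{i+1}-Y_i\le j^{-(j-i)}\quad\text{for all }1\le i<j .$$

Let $u$ be the probability that a given $K$-element set is bunched.

**Claim 1.** *We have $e^{-t}\le u\le e^{-s}$ and $u\gamma\ge(\ln z)/z$.*

*Proof.* The variable $Y_1$ and the gaps $Y_{i+1}-Y_i$ are independent exponentials. The rate of $Y_1$ is $1$, which gives $u\le e^{-s}$. For $i<j$, the rate of the $i$-th gap is $(K-i)/K\ge1/2$. So for $x\in[0,1]$, this gap is at most $x$ with probability at least $x/4$. Therefore $u\ge e^{-j^2}4^{-j}j^{-j^2/2}$, and (8) gives
$$\ln(1/u)\le\tfrac12j^2(\ln j+3)\le\tfrac14j^2\ln t\le t .$$
Finally, $e^{-t}=z^{-1}\exp((\ln z)^{2/3})$, while $\ln(1/\gamma)=o((\ln z)^{2/3})$ by (8). This gives the bound on $u\gamma$. ∎

Set
$$\rho=\frac1{4Ku\gamma}.$$
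By Claim 1, $\rho<1$. For each challenger, toss an independent coin that lands heads with probability $\rho$. The challenger $(A,h)$ is *active* if its coin lands heads and $A$ is bunched.

An active challenger $(A,h)$ is ranked just above the best member of $A$, and below all better base candidates. Its position is defined to be $\xi(A)$. Inactive challengers are ranked last and have position $\infty$. Challengers placed in the same slot are ranked in a fixed order. For a committee $W$, let $\xi(W)$ be the smallest position of a member.

### 3.2 Proof of the Lower Bound in Theorem 1

The first lemma is a converse to the Resampling Lemma. When $A$ is bunched, the best member of $A$ improves very little on any other large set, however the two sets overlap.

**Lemma 5.** *Let $S\subseteq B$ have $K-q$ members, where $0\le q\le K/s$. For every $K$-element set $A\subseteq B$,*
$$\mathbf E\Big[\mathbf 1[A\text{ is bunched}]\,\big(\xi(S)-\xi(A)\big)^+\Big]\le u\gamma .$$

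*Proof.* Write $|A\setminus S|=\alpha K$, so that $|S\setminus A|=\alpha K-q$. Condition on the $j$ smallest positions $Y_1,\dots,Y_j$ in $A$, and suppose they make $A$ bunched. The candidates occupying these positions form a uniformly random sequence of distinct members of $A$. The positions outside $A$ are unaffected by the conditioning.

Fix $1\le i\le j$. For $\xi(S)>Y_i$ to hold, the best $i$ members of $A$ must lie outside $S$, and every member of $S\setminus A$ must have position above $Y_i\ge s$. The conditional probability of this is at most
$$\alpha^i e^{-(\alpha K-q)s/K}\le\alpha^ie^{1-\alpha s}\le e\Big(\frac i{es}\Big)^i\le j^{-i}. \tag{9}$$
The first step uses $q\le K/s$, the second maximizes over $\alpha$, and the third uses $i\le j$ and $s=j^2$.

Next, we have pointwise
$$(\xi(S)-Y_1)^+\le\sum_{i=1}^{j-1}(Y_{i+1}-Y_i)\,\mathbf 1[\xi(S)>Y_i]+(\xi(S)-Y_j)^+ .$$
By Definition 3 and (9), each term of the sum has conditional expectation at most $j^{-j}$.

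For the last term, condition further on the identities of the best $j$ members of $A$ and on the event $\xi(S)>Y_j$. By memorylessness, the differences $\xi_b-Y_j$ for $b\in S$ are then independent exponentials with mean $K$. Their minimum has mean $K/(K-q)\le2$. By (9), the last term therefore contributes at most $2j^{-j}$.

The total is at most $(j+1)j^{-j}=\gamma$, and $A$ is bunched with probability $u$. ∎

Let $\varphi(y)=K(1-e^{-y/K})$, with $\varphi(\infty)=K$. This is $K$ times the probability that a given base candidate has position below $y$. The function $\varphi$ is increasing and $1$-Lipschitz. Define
$$F(W)=\mathbf E[\varphi(\xi(W))].$$

**Lemma 6.** *If a committee $W$ contains exactly $q$ challengers, then*
$$F(W)\ge\frac K{K+1}+\frac14\min\Big\{\frac qK,\frac1s\Big\}.$$

*Proof.* Let $S=W\cap B$. Then $\Pr[\xi(S)>y]=e^{-(K-q)y/K}$.

Suppose first that $q\le K/s$. We have
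$$\mathbf E[\varphi(\xi(S))]=\int_0^\infty e^{-(K-q+1)y/K}\,dy=\frac K{K-q+1}\ge\frac K{K+1}+\frac q{2K}.$$
Since $\varphi$ is $1$-Lipschitz,
$$\varphi(\xi(W))\ge\varphi(\xi(S))-\sum_{(A,h)\in W}\mathbf 1[(A,h)\text{ is active}]\,\big(\xi(S)-\xi(A)\big)^+ .$$
By Lemma 5, each of the $q$ terms in the sum has expectation at most $\rho u\gamma=1/(4K)$. Hence $F(W)\ge\frac K{K+1}+\frac q{4K}$.

Now suppose that $q>K/s$. Every challenger has position at least $s$, so $\xi(W)\ge\min\{\xi(S),s\}$. Since $K\ge2s$, we have $(K-q+1)/K\le1-\frac1{2s}$. As $s$ is large,
$$F(W)\ge\int_0^se^{-(1-\frac1{2s})y}\,dy\ge\big(1-e^{1/2-s}\big)\Big(1+\frac1{2s}\Big)\ge1+\frac1{4s}.\qquad∎$$

**Lemma 7.** *If a committee $W$ contains at most $2Ku\gamma$ challengers, then there is a candidate whom the random voter prefers to $W$ with probability at least $1/(8K\gamma)$.*

*Proof.* Let $q\le2Ku\gamma=1/(2\rho)$ be the number of challengers in $W$. Choose a $K$-element set $A$ with $W\cap B\subseteq A\subseteq B$, and an index $h$ with $(A,h)\notin W$.

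Suppose that $(A,h)$ is active and that the coins of all challengers in $W$ land tails. Then $(A,h)$ is ranked above every member of $W$. This event has probability
$$u\rho(1-\rho)^q\ge\frac{u\rho}2=\frac1{8K\gamma}.\qquad∎$$

**The Electorate.** Sample $n=K^7$ independent voters. There are at most $m^{K+1}\le\exp(10K^2\ln K)$ pairs consisting of a committee $W$ and a candidate $c$. By Hoeffding's inequality, each pair violates
$$\Big|\frac{V(W,c)}n-\Pr[c\succ W]\Big|\le\frac1{K^2} \tag{10}$$
with probability at most $2e^{-2K^3}$, where $\succ$ denotes the random voter's ranking. We may therefore fix an electorate satisfying (10) for all pairs.

**Completing the Proof.** Let the attacker's distribution $D$ be uniform on $B$, and define $f_D$ as in Section 2.1. For a fixed committee $W$, the value $\xi(W)$ is determined by the coins and by the positions of a fixed set of at most $K^2$ base candidates. For any other $b\in B$, the position $\xi_b$ is independent of $\xi(W)$, so
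$$K\Pr[b\succ W]\ge K\Pr[\xi_b<\xi(W)]=F(W).$$
Using (10), $|B|=K^4$ and $F(W)\le K$, we obtain
$$f_D(W)\ge\Big(1-\frac1{K^2}\Big)F(W)-\frac1K\ge F(W)-\frac2K .$$
In particular, Lemma 6 gives $f_D(W)\ge1-3/K$ for every committee.

Call $W$ *good* if $\sigma(W)<1/(16\gamma)$. By Lemma 7 and (10), a committee with at most $2Ku\gamma$ challengers has $\sigma(W)\ge\frac1{8\gamma}-\frac1K\ge\frac1{16\gamma}$. So a good committee contains more than $2Ku\gamma$ challengers. Since $2u\gamma\le2e^{-s}\le1/s$, Lemma 6 gives
$$f_D(W)\ge1-\frac3K+\frac{u\gamma}2\qquad\text{for every good }W .$$

Now let $\Delta$ be any lottery with $\sigma(\Delta)\le1+\epsilon$, and let $p$ be the probability that it draws a good committee. Then
$$1+\epsilon\ge\mathbf E_{W\sim\Delta}[f_D(W)]\ge1-\frac3K+p\,\frac{u\gamma}2 .$$
Since $\epsilon+3/K\le4/z$, Claim 1 yields
$$p\le\frac8{z\,u\gamma}\le\frac8{\ln z}.$$
Finally, $1/(16\gamma)\ge\Lambda(z)e^{-O(\sqrt{\ln z})}$ by (8). This completes the proof of Theorem 1. ∎

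**Discussion.** The lower bound also holds for additive utilities. Give each voter utility $2^{-i}$ for her $i$-th ranked candidate. She then prefers a single candidate to a committee exactly when she ranks that candidate above all of its members. Our proof uses only deviations to single candidates, so it applies unchanged.

## 4 Conclusions

We have determined, up to a lower-order term in the exponent, how unstable the outcome of a stable lottery must be in the Ranking setting. Three questions remain.

First, our lower bound uses $K^{O(K)}$ candidates, because every set of $K$ base candidates has its own challengers. We do not know the optimal ex post factor when $m$ is polynomial in $K$.

Second, our bounds are asymptotic, and we have not tried to make the constants small. It would be useful to know the optimal factor for committees of moderate size.

Third, the lower bound extends to additive utilities, but our upper bound relies on single candidates being the only deviations that matter. Whether the same trade-off can be achieved for additive or general monotone preferences is a natural next question.
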